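# The topology of feasible sets under the cone-continuity constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cone-Continuity Property (CCP) is the weakest condition on the constraints under which Approximate KKT points are KKT points. We ask which shapes a connected feasible set in $\mathbb R^n$ can have when CCP holds at all of its points. We prove that such a set is a homology manifold with boundary, and that its boundary consists of the points whose linearized cone is not a subspace. If its dimension $k$ satisfies $k\le 3$ or $k=n$, it is a topological manifold with boundary. For every other pair $(k,n)$ we give a counterexample with $C^\infty$ constraints. The Constant Positive Generator condition (CPG), assumed at all feasible points and with locally Lipschitz gradients, yields a topological manifold with boundary in every dimension. For such data, therefore, CCP describes sets that no CPG system describes, even up to homeomorphism.

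**Keywords:** Constrained optimization, Constraint qualifications, Approximate KKT conditions, Manifolds with boundary, Cell-like maps.

## 1 Introduction

We study the feasible set $\Omega$ of the problem

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}$$

where $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$.

Constraint qualifications are designed to produce Lagrange multipliers, but some of them also restrict the shape of $\Omega$. Under linear independence of the active gradients (LICQ), $\Omega$ is a manifold with corners. Guddat, Jongen and Rückmann [8] showed that under the Mangasarian-Fromovitz condition (MFCQ) it is a topological manifold with boundary. This extends to the constant rank condition and to its relaxation CRSC, since these reduce locally to MFCQ after some inequalities are turned into equalities and redundant constraints are deleted [12, 1, 10]. In a related direction, Lytchak [13] proved that a set of positive reach is a manifold with boundary near the points where its tangent cone has the dimension of the set. All these results concern points at which the tangent cone has full dimension in this sense.

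Andreani, Martínez, Ramos and Silva [2] approached constraint qualifications from the side of algorithms. They call a constraint qualification *strict* if it guarantees that points satisfying the Approximate KKT (AKKT) condition, on which many stopping criteria rest, are KKT points. They identified the weakest one. To state it, list the functions $h_i$, $-h_i$ and $g_i$ as $c_1,c_2,\dots$, so that $\Omega=\{x: c_j(x)\le 0 \text{ for all } j\}$. For $z\in\Omega$ let $A(z)=\{j:c_j(z)=0\}$, and let $K_z(x)$ be the convex cone generated by the vectors $\nabla c_j(x)$, $j\in A(z)$.

**Definition 1.1** ([2]). The Cone-Continuity Property (CCP) holds at $z\in\Omega$ if $\limsup_{x\to z}K_z(x)\subset K_z(z)$. It holds *on* $\Omega$ if it holds at every point of $\Omega$.

CCP allows cusps, where the tangent cone has smaller dimension than the set and no reduction to MFCQ is possible. So does the stronger Constant Positive Generator condition (CPG) of [1]. Two questions arise. Does the requirement that AKKT imply KKT still restrict the shape of $\Omega$? And does CCP describe more sets than CPG? The example that separates the two conditions in [2] leaves the second question open, because its feasible set is a half-plane.

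Let $L(z)=K_z(z)^\circ$ be the linearized cone, and define

$$M=\{z\in\Omega: L(z)\text{ is a subspace}\},\qquad B=\Omega\setminus M .$$

Assume that $\Omega$ is connected and that CCP holds on $\Omega$. We will see that $M$ is a connected $C^1$ manifold, dense in $\Omega$. Writing $k$ for its dimension, we prove the following.

1. $\Omega$ is a homology $k$-manifold with boundary $B$ (Theorem 3.4).
2. $\Omega$ is a topological manifold with boundary if $k\le3$ or $k=n$. The same holds if $n-k$ equality constraints have linearly independent gradients on $\Omega$, or if CPG holds on $\Omega$ and the gradients are locally Lipschitz (Theorem 4.1).
3. Whenever $4\le k<n$, there is a $C^\infty$ system satisfying our assumptions whose feasible set is not a topological manifold with boundary (Theorem 5.1). In $\mathbb R^6$ there are semialgebraic examples of any finite smoothness (Example 5.1).

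Thus CCP on $\Omega$ forces the components of $\Omega$ to be manifolds with boundary exactly when there are at most four variables.

Section 2 collects preliminary facts. Section 3 proves the general structure theorem, using a vector field that enters $\Omega$ through $B$. Section 4 treats the cases in which $\Omega$ is a manifold, and Section 5 contains the counterexamples. Section 6 closes with a summary and open questions.

## 2 Basic Definitions and Preliminaries

We write $\mathcal K^\circ$ for the polar of a cone $\mathcal K$, and $a^+=\max\{a,0\}$. Smooth means $C^\infty$. Set

$$L_z(x)=K_z(x)^\circ,\qquad P(x)=\sum_j (c_j(x)^+)^2,$$

$$B_j=\{z\in\Omega: c_j(z)=0 \text{ and }\langle\nabla c_j(z),d\rangle<0\text{ for some }d\in L(z)\}.$$

Then $B=\bigcup_jB_j$. Constraints that are inactive at $z$ remain negative nearby. Hence, for $x$ near $z\in\Omega$,

$$\nabla P(x)\in K_z(x),\qquad\text{and}\qquad L_z(x)\subset L(x)\ \text{ if }x\in\Omega. \tag{2.1}$$

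To recall CPG at $z$, split the indices of the active constraints $g_j$ into $J_-$, those with $-\nabla g_j(z)\in K_z(z)$, and $J_+$, the others. CPG asks for index sets $I'\subset\{1,\dots,m\}$ and $J'\subset J_-$ whose gradients are linearly independent at $z$ and satisfy, for all $x$ near $z$,

$$K_z(x)\subset \operatorname{span}\{\nabla h_i(x),\nabla g_l(x): i\in I',\,l\in J'\}+\operatorname{cone}\{\nabla g_j(x):j\in J_+\}. \tag{2.2}$$

CPG implies CCP [2].

The first lemma is an instance of the continuity of polarity [18].

**Lemma 2.1.** *CCP holds at $z$ if and only if $\operatorname{dist}(d,L_z(x))\to0$ as $x\to z$, for every $d\in L(z)$.*

*Proof.* Assume CCP. Let $x^i\to z$, and let $v^i$ be the projection of $d$ onto $K_z(x^i)$. Then $d-v^i\in L_z(x^i)$ and $\|v^i\|^2=\langle v^i,d\rangle$. The sequence $v^i$ is bounded, and each limit point $v$ lies in $K_z(z)$. So $\|v\|^2=\langle v,d\rangle\le0$, and $v^i\to0$.

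Conversely, let $x^i\to z$, $v^i\in K_z(x^i)$ and $v^i\to v$. Approximating $d\in L(z)$ by vectors of $L_z(x^i)$ gives $\langle v,d\rangle\le 0$. Hence $v\in L(z)^\circ=K_z(z)$. □

**Lemma 2.2.** *Suppose that CCP holds at $z\in M$. Then $\Omega$ is a $C^1$ submanifold near $z$. For $x\in\Omega$ near $z$ we have $A(x)=A(z)$, and the tangent space at $x$ is $L(x)$.*

*Proof.* Let $\pi$ be the orthogonal projection onto the subspace $S=K_z(z)$. Positive spanning is stable under small perturbations, so $\pi K_z(x)=S$ for $x$ near $z$. Also $K_z(x)\cap S^\perp=\{0\}$ for $x$ near $z$, since otherwise CCP would give a unit vector in $S\cap S^\perp$.

Given $v\in K_z(x)$, choose $v'\in K_z(x)$ with $\pi v'=-\pi v$. Then $v+v'=0$. Thus $K_z(x)$ is a subspace, and $\pi$ maps it isomorphically onto $S$.

The gradients indexed by $A(z)$ therefore have constant rank. By the rank theorem there are $C^1$ coordinates $(a,b)$ centered at $z$, with $a\in\mathbb R^{\dim S}$, in which these constraints depend only on $a$. Their gradients at $a=0$ positively span $\mathbb R^{\dim S}$, so for small $a\neq0$ one of them is positive. Hence $\Omega=\{a=0\}$ near $z$, and the assertions follow. □

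If CCP holds on $\Omega$, then $M$ is consequently open in $\Omega$, and $B$ is closed.

We also need some topology. An *ENR* is a Euclidean neighborhood retract; such spaces are locally contractible. A nonempty compact metric space is *cell-like* if, when embedded in an absolute neighborhood retract, it contracts inside each of its neighborhoods. It then has the Čech cohomology of a point. A *cell-like map* is a proper continuous surjection with cell-like fibers.

An ENR $X$ is a *homology $k$-manifold* if $H_*(X,X\setminus\{x\})\cong H_*(\mathbb R^k,\mathbb R^k\setminus\{0\})$ for all $x$. It is a *homology $k$-manifold with boundary* $Y$ if this holds off the closed set $Y$, these groups vanish on $Y$, and $Y$ is a homology $(k-1)$-manifold. Boundaries may be empty.

We use three classical theorems.

* **(T1)** (Aronszajn [3]) If $w:\mathbb R^n\to\mathbb R^n$ is bounded and continuous, the solutions of $x'=w(x)$ on $[0,1]$ with a given initial point form a cell-like compact subset of $C([0,1],\mathbb R^n)$.
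* **(T2)** (Lacher [11]) If $R$ is a cell-like map from an ENR onto a finite-dimensional metric space $X$, then $X$ is an ENR, and $R^{-1}(U)\to U$ is a homotopy equivalence for every open $U\subset X$.
* **(T3)** (Moore's theorem, in the form of [6, Theorems 25.1 and 13.4]) Let $e$ be a cell-like map defined on a manifold $N$ without boundary, with $\dim N\le2$. There is a homotopy $\psi_u:N\to N$, $0\le u\le1$, such that $\psi_1=\mathrm{id}$, $\psi_u$ is a homeomorphism for $u>0$, and $\psi_0$ is a closed surjection with the same fibers as $e$. (For $\dim N\le1$ this is elementary.)

Standard differential topology, including the existence of compatible smooth structures on $C^1$ manifolds, is taken from [9].

## 3 The feasible set under the Cone-Continuity Property

In this section and the next, CCP holds on $\Omega$.

Fix a set $I_0$ of equality constraints whose gradients are linearly independent at every point of $\Omega$. Let $Z\supset\Omega$ be the $C^1$ manifold of points at which these constraints vanish and have independent gradients, and give it a compatible smooth structure. Note that $L_z(x)\subset T_xZ$ for $x\in Z$. Except in Section 4.2, we will only need $I_0=\emptyset$ and $Z=\mathbb R^n$.

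**Definition 3.1.** An *inward field* is a continuous tangent vector field $w$ on $Z$, with $\|w\|\le1$, such that:

(a) $w(z)\in L(z)$ for $z\in\Omega$, and $\langle\nabla c_j,w\rangle<0$ on $B_j$ for every $j$;

(b) $\langle\nabla P,w\rangle\le P$ on $Z$;

(c) solutions of $x'=w(x)$ lying in $M$ are unique, forward and backward in time.

Solutions starting in $B$ need not be unique. This is the source of the exceptional examples of Section 5.

**Lemma 3.1.** *An inward field exists. If $M$ is open in $Z$, it can be chosen smooth on $M$.*

*Proof.* By Lemma 2.1 and (2.1), $L$ is inner semicontinuous on $\Omega$. Michael's theorem [16] gives a continuous selection of $L$ through any prescribed point of its graph. Thus for each $j$ and $z\in B_j$ there is a selection $u$ with $\langle\nabla c_j,u\rangle<0$ near $z$. By the Lindelöf property, countably many selections $u_1,u_2,\dots$ serve all pairs $(j,z)$. The field

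$$w=\sum_i2^{-i-1}\frac{u_i}{1+\|u_i\|}$$

satisfies (a) and $\|w\|\le1/2$.

Give $M$ a smooth structure, namely that of $Z$ if $M$ is open in $Z$. Replace $w$ on $M$ by a smooth tangent field differing from it by at most $\min\{1/2,\operatorname{dist}(x,B)\}$ at each $x$. The new field is continuous on $\Omega$. It satisfies (c), and it satisfies (a) by Lemma 2.2.

It remains to extend $w$ to $Z$. Let $w_0$ be a continuous extension to $\mathbb R^n$ with values in the unit ball. For $x\in Z\setminus\Omega$, let $v_x$ be the projection of $w_0(x)$ onto the cone

$$\{v\in T_xZ:\langle\nabla P(x),v\rangle\le0\}.$$

Then $\|v_x\|\le1$. For $x$ near $z\in\Omega$ this cone contains $L_z(x)$, by (2.1). Lemma 2.1 therefore gives

$$v_x\to w(z)\quad\text{as }x\to z. \tag{3.1}$$

Let $\Pi_y$ be the orthogonal projection onto $T_yZ$. Since $P(x)>0$, there is a neighborhood $U_x$ of $x$ in $Z$ on which

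$$\langle\nabla P(y),\Pi_yv_x\rangle<P(y)\quad\text{and}\quad\|y-x\|<\tfrac12\operatorname{dist}(x,\Omega).$$

Take a partition of unity $\rho_i$ on $Z\setminus\Omega$ subordinate to sets $U_{x_i}$, and put $w(y)=\sum_i\rho_i(y)\Pi_yv_{x_i}$. Then (b) holds off $\Omega$, and on $\Omega$ both of its sides vanish. If $y\in U_{x_i}$ and $z\in\Omega$, then $\|x_i-z\|\le2\|y-z\|$. So (3.1) shows that $w$ is continuous at the points of $\Omega$. □

Fix an inward field $w$. A *solution* means a solution of $x'=w(x)$.

**Lemma 3.2.** *Every point of $\Omega$ is the initial point of a solution defined on $[0,\infty)$. Every solution starting in $\Omega$ lies in $M$ at all positive times.*

*Proof.* Local solutions exist by Peano's theorem. By (b) and Gronwall's inequality they remain in $\Omega$. They extend to $[0,\infty)$ because $\Omega$ is closed and $w$ is bounded. If $x(s)\in B_j$ for some $s>0$, then (a) gives $c_j(x(s'))>0$ for $s'$ slightly smaller than $s$, which is impossible. □

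By (c), $w$ generates a continuous local flow $\varphi_s$ on $M$. For $x\in M$ its interval of existence has the form $(-\tau(x),\infty)$, with $0<\tau(x)\le\infty$. If $\tau(x)<\infty$, the *entry point*

$$e(x)=\lim_{s\downarrow-\tau(x)}\varphi_s(x)$$

exists, and it lies in $B$ by maximality of the interval. For $x\in B$ put $\tau(x)=0$ and $e(x)=x$. Whenever the terms are defined,

$$\tau(\varphi_sx)=\tau(x)+s,\qquad e(\varphi_sx)=e(x),\qquad\|e(x)-x\|\le\tau(x). \tag{3.2}$$

Given a nonempty compact set $C\subset B_j$, we can choose $r,\gamma>0$ such that

$$V=\{x\in Z:\operatorname{dist}(x,C)\le2r\}\text{ is compact, and }\langle\nabla c_j,w\rangle\le-2\gamma\text{ on }V. \tag{3.3}$$

**Lemma 3.3.** *(i) Under (3.3), let $x\in\Omega$ satisfy $\operatorname{dist}(x,C)\le r$ and $|c_j(x)|<\gamma r$. Then $\tau(x)\le|c_j(x)|/\gamma$, and the solution from $e(x)$ to $x$ lies in $V$.*

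*(ii) The function $\tau:\Omega\to[0,\infty]$ is continuous, and $e$ is continuous on $\{\tau<\infty\}$.*

*Proof.* (i) Follow the solution backward from $x$ for the time $\min\{\tau(x),r\}$. It stays in $V\cap\Omega$, so $c_j$ increases at rate at least $2\gamma$ while remaining nonpositive. Hence $\min\{\tau(x),r\}\le|c_j(x)|/(2\gamma)<r$.

(ii) Continuity at $z\in B$ follows from (i) with $C=\{z\}$, together with (3.2). Let $x\in M$ with $\tau(x)<\infty$, and take $s$ slightly smaller than $\tau(x)$. For $x'$ near $x$, the point $\varphi_{-s}(x')$ is defined and close to $e(x)$. Continuity at $x$ then follows from continuity at $e(x)$ and (3.2). Where $\tau=\infty$, continuity follows from the openness of the domain of the flow. □

Define the closed sets

$$W=\{x\in\Omega:\tau(x)\ge1\},\qquad N=\{x\in\Omega:\tau(x)=1\}.$$

Through a point of $N$ choose a hypersurface $\Sigma$ of $M$ transversal to $w$. The map $(y,s)\mapsto\varphi_s(y)$, for $y\in\Sigma$ and small $s$, is continuous and locally injective. By invariance of domain it gives a chart of $M$, and by (3.2) the pair $(y,\tau)$ is also a chart. Thus $W$ is a topological manifold with boundary $N$, and $(x,u)\mapsto\varphi_u(x)$ is a collar $N\times[0,1]\to W$.

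Define $R:W\to\Omega$ to be the identity on $\{\tau\ge2\}$, and for $x\in N$ set

$$R(x)=e(x),\qquad R(\varphi_ux)=\varphi_{2u-1}(x)\quad(0<u\le1).$$

By (3.2),

$$\|R(\varphi_ux)-e(x)\|\le2u\qquad(x\in N,\ 0\le u\le1), \tag{3.4}$$

so $R$ is continuous. It moves points by at most $1$, so it is proper. It maps $W\setminus N$ homeomorphically onto $M$, and it maps $N$ onto $B$ by Lemma 3.2.

**Theorem 3.4.** *Assume that CCP holds on $\Omega$.*

*(i) There is a cell-like map from a topological manifold with boundary onto $\Omega$ that takes the boundary onto $B$ and the interior homeomorphically onto $M$.*

*(ii) $\Omega$ and $B$ are ENRs, $M$ is dense in $\Omega$, and the inclusion $M\subset\Omega$ is a homotopy equivalence.*

*(iii) If $\Omega$ is connected, so is $M$, and $\Omega$ is a homology manifold of dimension $k=\dim M$ with boundary $B$.*

*Proof.* (i) Take $Z=\mathbb R^n$ and $z\in B$. The evaluation $x(\cdot)\mapsto x(1)$ maps the solutions on $[0,1]$ that start at $z$ continuously onto $R^{-1}(z)$. It is injective by Lemma 3.2 and (c), so it is a homeomorphism of compact spaces. By (T1), $R^{-1}(z)$ is cell-like.

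(ii) Density follows from Lemma 3.2. For the rest, apply (T2) to $R$ and to $R|_N$, and recall that $W\setminus N\subset W$ is a homotopy equivalence.

(iii) $M$ is connected by (ii), and its points have the required local homology. Let $z\in B$ and $F=R^{-1}(z)\subset N$. Pushing along the collar shows that $W\setminus F\subset W$ is a homotopy equivalence. By (T2),

$$H_*(\Omega,\Omega\setminus\{z\})\cong H_*(W,W\setminus F)=0 .$$

Being cell-like, $F$ has an orientable neighborhood in $N$. So (T2) and Alexander duality give

$$H_i(B,B\setminus\{z\})\cong H_i(N,N\setminus F)\cong\check H^{k-1-i}(F).$$

The last group is $\mathbb Z$ for $i=k-1$ and zero otherwise. □

*Remark 1.* By (ii), each component of $\Omega$ is open and closed in $\Omega$. It can be isolated by one more smooth inequality constraint, equal to $-1$ on that component and to $1$ on the others. This does not affect CCP, CPG or LICQ at its points. Assuming that $\Omega$ is connected therefore loses nothing.

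The set $M$ behaves like the relative interior of a polyhedron.

**Corollary 3.5.** *Assume that $\Omega$ is connected and that CCP holds on $\Omega$. Let $E$ index the constraints $c_j$ that vanish identically on $\Omega$. Then*

$$M=\{x\in\Omega:c_j(x)<0\text{ for all }j\notin E\}.$$

*In particular, if one feasible point satisfies $g<0$, then such points form a connected dense subset of $\Omega$.*

*Proof.* By Lemma 2.2, $A(x)$ is constant on the connected set $M$. By density it equals $E$. If $z\in B_j$, then $c_j(z)=0$ and $c_j$ becomes negative along a solution starting at $z$, so $j\notin E$. □

If CCP fails at $z$, then $z$ is an AKKT point but not a KKT point for some linear objective [2]. Theorem 3.4 thus gives an obstruction to reformulation.

**Corollary 3.6.** *Let $X$ be a connected space that is not a homology manifold with boundary. For every $C^1$ system, in any number of variables, whose feasible set is homeomorphic to $X$, some linear objective has an AKKT point that is not a KKT point.*

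## 4 When the feasible set is a manifold

**Theorem 4.1.** *Assume that $\Omega$ is connected, that CCP holds on $\Omega$, and that $\dim M=k$. Then $\Omega$ is a topological $k$-manifold with boundary $B$ in each of the following cases:*

*(i) $k\le3$;*

*(ii) $k=n$ or, more generally, some $n-k$ equality constraints have linearly independent gradients at every point of $\Omega$;*

*(iii) CPG holds at every point of $\Omega$ and the constraint gradients are locally Lipschitz.*

In each case we show that $\Omega$ is homeomorphic to $W$. Its boundary is then $B$, by the local homology computed in Theorem 3.4.

### 4.1 Dimension at most three

*Proof of Theorem 4.1(i).* Take $Z=\mathbb R^n$ and apply (T3) to $e:N\to B$. Define $R':W\to W$ by $R'(\varphi_ux)=\varphi_u(\psi_ux)$ on the collar, and as the identity elsewhere. This is a continuous surjection with the same fibers as $R$. If $R'$ is proper, then both are quotient maps, and $\Omega$ is homeomorphic to $W$.

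To check properness, let $u_i\to u$ and $\psi_{u_i}(x_i)\to y$. We need a convergent subsequence of $x_i$. Since $\psi_0$ is proper, we may assume $u_i>0$. Choose a compact neighborhood $D$ of $\psi_u^{-1}(y)$, and a connected neighborhood $O$ of $y$ whose closure misses the image under $\psi_u$ of the frontier of $D$. For large $i$, the connected set $\psi_{u_i}^{-1}(O)$ meets $D$ and misses its frontier. Hence it lies in $D$, and $x_i\in D$. □

### 4.2 Regular equality constraints

Let $I_0$ consist of the $n-k$ equalities in (ii). Then $\dim Z=k$, so $M$ is open in $Z$, and we take $w$ smooth on $M$. We use Bing's method [4] of shrinking the fibers of $R$. The shrinking comes from following $w$ backward almost to $B$ and returning along a smooth approximation of $w$.

**Lemma 4.2.** *Let $C\subset B_j$ be compact and let $\varepsilon>0$. There is a compactly supported homeomorphism $S$ of $W$ such that $\|R\circ S-R\|\le\varepsilon$ on $W$ and $\operatorname{diam}S(R^{-1}(z))\le\varepsilon$ for all $z\in C$.*

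*Proof.* Take $r,\gamma,V$ as in (3.3). Put $t=-c_j$, fix $0<\varrho<\min\{r/4,\varepsilon/10,1\}$, and let $\sigma=\gamma\varrho$. Define

$$\Sigma=\{y\in M:t(y)=\sigma,\ \operatorname{dist}(y,C)<r\},$$

$$F=\{x\in\Omega:t(x)\le\sigma,\ \operatorname{dist}(x,C)\le r,\ e(x)\in C\}.$$

By Lemma 3.3, $\tau\le\varrho$ on both sets. Hence $F$ is compact and lies within distance $\varrho$ of $C$.

The set $\Sigma$ is a $(k-1)$-manifold. The continuous map $\kappa:\Sigma\to N$, $\kappa(y)=\varphi_{1-\tau(y)}(y)$, is injective, because $t$ increases strictly on the solution from $e(y)$ to $y$. By invariance of domain, $\kappa$ is an open embedding.

*Step 1: a smooth field that carries $F$ into $\Sigma$.* Let $w'$ be a smooth field on $Z$, so close to $w$ on $V$ that $\|w'\|\le2$ and $\langle\nabla t,w'\rangle\ge\gamma$ there. For any field with these two bounds, an orbit segment in $V$ on which $t$ varies by at most $\sigma$ has length at most $2\varrho$. Thus the forward $w'$-orbit of a point of $F$ reaches the level $t=\sigma$ within distance $3\varrho<r$ of $C$.

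We claim that, if $w'$ is close enough to $w$, it always reaches that level in $M$, and hence in $\Sigma$. Otherwise, take fields converging to $w$ and orbit segments for which this fails. By the Arzelà-Ascoli theorem, a subsequence converges to a solution from some $x\in F$ to some $y$ with $t(y)=\sigma$. Since $M$ is open in $Z$, $y\notin M$. By Lemma 3.2 the solution has duration zero, so $y=x\in F\cap B=C$. This contradicts $t=0$ on $C$.

Fix such a $w'$. Let $G$ be the union of the $w'$-orbit segments through $\Sigma$ on which $-\sigma<t<2\sigma$, and let $\pi:G\to\Sigma$ be the projection along them. Then $G\subset V$ is open in $Z$ and contains $F$, and

$$(\pi,t):G\to\Sigma\times(-\sigma,2\sigma)$$

is a homeomorphism. By uniform continuity, choose $\eta\in(0,\sigma)$ such that

$$x,x'\in F,\quad\|x-x'\|\le2\eta/\gamma\quad\Longrightarrow\quad\|\kappa\pi(x)-\kappa\pi(x')\|\le\varepsilon. \tag{4.1}$$

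*Step 2: an isotopy of $N$.* The set $F\cap\{t\ge\eta\}$ is a compact subset of $G\cap M$. Choose a smooth function $\chi:Z\to[0,1]$ that equals $1$ on it and has compact support in $G\cap M$. The field

$$w''=\chi w+(1-\chi)w'$$

is smooth and satisfies the same two bounds as $w'$.

Let $D=\pi(\operatorname{supp}\chi)$. Outside $\pi^{-1}(D)$, the orbits of $w''$ in $G$ are the fibers of $\pi$. By uniqueness the other orbits stay in $\pi^{-1}(D)$, whose intersection with $\{\eta\le t\le\sigma\}$ is compact. So every orbit that meets this slab of $G$ crosses all of its levels.

For $y\in\Sigma$ and $\lambda\in[\eta,\sigma]$, follow $w''$ backward from $y$ to the level $\lambda$, apply $\pi$, and call the result $\Theta_\lambda(y)$. This is an isotopy of $\Sigma$ supported in $D$, with $\Theta_\sigma=\mathrm{id}$ and $\|\Theta_\lambda(y)-y\|\le4\varrho$. Extend $\kappa\Theta_\lambda\kappa^{-1}$ by the identity to an isotopy $\hat\Theta_\lambda$ of $N$. Since $\|e(\kappa y)-y\|\le\varrho$ on $\Sigma$,

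$$\|e\circ\hat\Theta_\lambda-e\|\le6\varrho\quad\text{on }N. \tag{4.2}$$

Let $z\in C$ and $x\in R^{-1}(z)$. The solution from $z$ to $x$ first reaches the level $\sigma$ at a point $y\in\Sigma$ with $\kappa(y)=x$, and it lies in $F$ until then. Between the levels $\eta$ and $\sigma$ it is therefore an orbit of $w''$. If $x_\eta$ is its point at level $\eta$, then

$$\hat\Theta_\eta(x)=\kappa\pi(x_\eta)\quad\text{and}\quad\|x_\eta-z\|\le\eta/\gamma .$$

By (4.1), $\hat\Theta_\eta(R^{-1}(z))$ has diameter at most $\varepsilon$.

*Step 3: extension to $W$.* Let $\lambda(u)=\eta+(\sigma-\eta)u/\varrho$. Define $S(\varphi_ux)=\varphi_u(\hat\Theta_{\lambda(u)}x)$ for $x\in N$ and $0\le u\le\varrho$, and let $S$ be the identity elsewhere. This is a compactly supported homeomorphism equal to $\hat\Theta_\eta$ on $N$. By (3.4) and (4.2), $\|R\circ S-R\|\le10\varrho<\varepsilon$. □

*Proof of Theorem 4.1(ii).* We adapt the Baire category proof of Bing's criterion given by Edwards [7]. Let $\mathcal F$ be the uniform closure of the set of maps $R\circ H:W\to\Omega$, where $H$ ranges over the compactly supported homeomorphisms of $W$. It is a complete metric space. Its elements move points a bounded distance, so they are proper. Their images are closed and dense, so they are onto.

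For a compact set $C\subset\Omega$ and $\delta>0$, let

$$\mathcal O(C,\delta)=\{Q\in\mathcal F:\ Q(x)=Q(x')\in C\ \Rightarrow\ \|x-x'\|<\delta\}.$$

Its complement is closed, because violating pairs for a convergent sequence of maps stay bounded. So $\mathcal O(C,\delta)$ is open.

If $C\subset M$, it contains every $R\circ H$ and is therefore dense. If $C\subset B_j$, fix $H$, take $S$ from Lemma 4.2, and let $Q=R\circ S^{-1}\circ H$. Then $\|Q-R\circ H\|\le\varepsilon$, and the fiber of $Q$ over $z\in C$ is $H^{-1}(S(R^{-1}(z)))$. Since $H^{-1}$ is uniformly continuous, $Q\in\mathcal O(C,\delta)$ for small $\varepsilon$. So $\mathcal O(C,\delta)$ is dense in this case too.

The sets $M$ and $B_j=\{z\in\Omega:c_j(z)=0,\ \langle\nabla c_j(z),w(z)\rangle<0\}$ are $\sigma$-compact. Hence countably many compact sets $C_i$ of these two kinds cover $\Omega$. By Baire's theorem, some $Q$ lies in $\mathcal O(C_i,1/l)$ for all $i,l\ge1$. It is a proper continuous bijection, hence a homeomorphism from $W$ onto $\Omega$. □

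### 4.3 The CPG condition

*Proof of Theorem 4.1(iii).* Let $z\in B$. By polarity, $J_+$ indexes exactly the constraints $c_j$ with $z\in B_j$. Summing suitable vectors of $L(z)$, we obtain $d\in L(z)$ whose inner product with each of their gradients at $z$ is negative.

Let $u(x)$ be the projection of $d$ onto the orthogonal complement of the span in (2.2). Then $u$ is Lipschitz near $z$ and $u(z)=d$. By (2.2), $u(x)\in L_z(x)$ near $z$. Multiply $u$ by a nonnegative cutoff function with small support, equal to $1$ near $z$. By (2.1), the result is a bounded Lipschitz field on $\mathbb R^n$ that lies in $L(x)$ for $x\in\Omega$ and satisfies $\langle\nabla P,u\rangle\le0$ everywhere.

As in Lemma 3.1, a countable sum of such fields with small positive coefficients is an inward field, which can now be taken Lipschitz. All its solutions are unique. Hence $R$ is injective, and so it is a homeomorphism. □

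## 5 Feasible sets that are not manifolds

### 5.1 Smooth examples in all remaining dimensions

**Theorem 5.1.** *Let $4\le k<n$. There are $C^\infty$ constraints on $\mathbb R^n$ whose feasible set is connected and $k$-dimensional, satisfies CCP at every point and LICQ at every point but one, and is not a topological manifold with boundary.*

The construction starts from a compact set $\Lambda\subset\mathbb R^{k-1}$, containing $0$, with two properties:

* **(P1)** the quotient $\mathbb R^{k-1}/\Lambda$ is not locally Euclidean at the point $\Lambda$;
* **(P2)** $\Lambda\times\{0\}=\bigcap_{i\ge1} D_i$ for smooth closed $k$-balls $D_i\subset\mathbb R^k$ with $D_{i+1}\subset\operatorname{int}D_i$.

Such sets are classical. For $k=4$, take the Whitehead continuum [20], for which (P1) is well known [6, §9]. It is the intersection of smooth solid tori $T_i$, each null-homotopic in the interior of the preceding one. Put $X_i=T_i\times[-1/i,1/i]$. Homotopic embedded circles in a 4-manifold are ambient isotopic, so the core circle of $X_{i+1}$ lies in the interior of a smooth ball in $\operatorname{int}X_i$. A diffeomorphism of $\operatorname{int}X_i$ compresses $X_{i+1}$ into any given neighborhood of its core. Pulling the ball back gives $X_{i+1}\subset\operatorname{int}D_i\subset D_i\subset\operatorname{int}X_i$, which proves (P2).

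For $k\ge5$, take an arc whose complement in $\mathbb R^{k-1}$ is not simply connected [5]. The quotient is contractible by (T2). Removing a point from a simply connected manifold of dimension at least three leaves it simply connected, so (P1) holds. By McMillan's cellularity theorem ([15]; see [6, §18]), $\Lambda\times\{0\}$ has arbitrarily small open neighborhoods homeomorphic to $\mathbb R^k$. These are diffeomorphic to $\mathbb R^k$ [19], which gives (P2).

*Proof of Theorem 5.1.* Extra variables can be set to zero by linear equations, so let $n=k+1$. Write $x=(t,y)\in\mathbb R\times\mathbb R^k$.

*Step 1: collapsing $\Lambda\times\{0\}$ slowly.* This step is in the spirit of Pugh's construction of funnels [17]. Identify $D_i$ with the unit ball by a diffeomorphism fixing $0$. In these coordinates put

$$\theta^i_\lambda(u)=(1-\lambda\beta_i(\|u\|))\,u,\qquad 0\le\lambda<1,$$

where $\beta_i$ is smooth and nonincreasing, vanishes near $1$, and satisfies $\beta_i(\|u\|)=1$ on a concentric ball containing $D_{i+1}$. Extended by the identity, $\theta^i_\lambda$ is a diffeomorphism of $\mathbb R^k$ fixing $0$. The derivative $\partial_\lambda\theta^i_\lambda$ is bounded independently of $\lambda$. As $\lambda\to1$, $\theta^i_\lambda$ tends to $0$ in $C^1(D_{i+1})$.

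Put $\Gamma_0=\lambda_0\,\mathrm{id}$ and $\Gamma_i=\Gamma_{i-1}\circ\theta^i_{\lambda_i}$, with $\lambda_i\in(0,1)$ to be chosen. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $(-\infty,1]$ and to $0$ near $[2,\infty)$. Define a smooth family of diffeomorphisms by $\Psi_t=\Gamma_0$ for $t\ge1$, and

$$\Psi_t=\Gamma_{i-1}\circ\theta^i_{\lambda_i\zeta(2^it)}\qquad\text{for }2^{-i}\le t\le2^{-i+1}.$$

On this interval, $\|\partial_t\Psi_t\|$ is at most $\sup_{D_i}\|D\Gamma_{i-1}\|$ times a constant depending on $i$ but not on the $\lambda$'s. Choose $\lambda_0$ small, and then $\lambda_1,\lambda_2,\dots$ successively close to $1$. We can thus arrange that $\|\partial_t\Psi_t\|\le t^2$ for all $t>0$, and that the nested neighborhoods $E_i=\Gamma_i(D_{i+1})$ of $0$ shrink to $\{0\}$. Integration gives

$$\|\Psi_t(a,0)\|\le t^3/3\qquad\text{for }a\in\Lambda. \tag{5.1}$$

For $t>0$ put $\Phi(t,y)=\Psi_t^{-1}(y)$. This equals $\Gamma_i^{-1}(y)$ whenever $t\le2^{-i}$ and $y\notin E_i$. The same formula extends $\Phi$ smoothly to the complement of the half-line $\ell=\{t\le0,\ y=0\}$, and the extension does not depend on $t$ for $t\le0$. If $t\le2^{-i}$ and $y\in E_i$, then $\Phi(t,y)\in D_{i+1}$.

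Write $\Phi=(a,b)\in\mathbb R^{k-1}\times\mathbb R$. Let $q\ge0$ be a smooth proper function on $\mathbb R^{k-1}$ with zero set $\Lambda$. By (P2), the functions $b$ and $q(a)$ extend continuously by zero to $\ell$.

*Step 2: two auxiliary functions.* Let $\alpha_i(s)=\exp(-1/(s-1/i))$ for $s>1/i$, and $\alpha_i(s)=0$ otherwise. We use two series $\nu$ and $\alpha$ of the form $\sum_i\varepsilon_i\alpha_i$, with small positive coefficients. Each is smooth, vanishes on $(-\infty,0]$, and has positive derivative on $(0,\infty)$.

First choose $\nu$ so that, for all $t>0$ and $a'\in\mathbb R^{k-1}$,

$$\nu'(t)\sup\|D\Psi_t\|\le t^2,\qquad q(a')\le\nu(t)\ \Rightarrow\ \|\Psi_t(a',0)\|<t^3. \tag{5.2}$$

To see that this is possible, use (5.1), compactness, and the constancy of $\Psi_t$ for $t\ge1$. They give decreasing constants $\eta_i>0$ such that (5.2) holds at any $t\ge1/i$ where $\nu(t),\nu'(t)\le\eta_i$. It suffices to bound $\varepsilon_i\alpha_i$ and $\varepsilon_i\alpha_i'$ by $2^{-i}\eta_i$.

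Next choose $\alpha$ so that its compositions with $\nu(t)+b$, $\nu(t)-b$ and $q(a)$ are smooth on $\mathbb R^n$. These three functions are continuous, smooth off $\ell$, and zero on $\ell$. Their compositions with each $\alpha_i$ therefore vanish near $\ell$ and are smooth. It suffices to give the $i$-th terms $C^i$ norm at most $2^{-i}$ on the ball of radius $i$.

*Step 3: the constraints.* Put $\psi(t,b)=\alpha(\nu(t)+b)-\alpha(\nu(t)-b)$, and consider the smooth system

$$\psi(t,b)=0,\qquad\alpha(q(a))-\alpha(\nu(t))\le0,\qquad-t\le0,\qquad\pm y_l-t^3\le0\quad(1\le l\le k). \tag{5.3}$$

By (5.2), its feasible set is

$$\Omega=\{0\}\cup\{t>0,\ b=0,\ q(a)\le\nu(t)\},$$

and only the first two constraints can be active where $t>0$. On that half-space $(t,a,b)$ are coordinates. At a feasible point there, the differential of the first constraint is a nonzero multiple of $db$, and the second has a nonzero $dt$ component. So LICQ, and hence CCP, holds on $\Omega\setminus\{0\}$.

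*Step 4: CCP at the origin.* The last constraints in (5.3) give $L(0)\subset\mathbb R_+(1,0)$. By Lemma 2.1 it suffices to find $\xi(x)\in L_0(x)$ with $\xi(x)\to(1,0)$ as $x\to0$. For $t\le0$ take $\xi=(1,0)$; in particular $L(0)=\mathbb R_+(1,0)$. For $t>0$ put

$$\mu=\frac{\partial_t\psi}{\partial_b\psi}=\nu'\,\frac{\alpha'(\nu+b)-\alpha'(\nu-b)}{\alpha'(\nu+b)+\alpha'(\nu-b)},\qquad\text{so that }|\mu|\le\nu'.$$

Let $\xi$ be the field $\partial_t-\mu\,\partial_b$ in the coordinates $(t,a,b)$. It preserves the first constraint and decreases the second and the third. In the coordinates $(t,y)$ it is

$$\xi=\big(1,\ \partial_t\Psi_t(a,b)-\mu\,\partial_b\Psi_t(a,b)\big).$$

By Step 1 and (5.2), the second component has norm at most $2t^2$. Hence $\xi$ also decreases $\pm y_l-t^3$, and it tends to $(1,0)$.

*Step 5: the boundary.* We have $B=\{0\}\cup\{t>0,\ b=0,\ q(a)=\nu(t)\}$. On the open neighborhood $O=\{q<\sup\nu\}$ of $\Lambda$, define a map to $B$ by sending $\Lambda$ to $0$ and

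$$a'\mapsto(t,\Psi_t(a',0)),\qquad t=\nu^{-1}(q(a')),\qquad\text{for }a'\notin\Lambda .$$

This map is onto. It is continuous by (5.2) and proper because $q$ is proper. Its only nontrivial fiber is $\Lambda$. Thus $B$ is homeomorphic to $O/\Lambda$, and by (P1) it is not a manifold at $0$.

If the component of $\Omega$ containing $0$ were a manifold with boundary, Theorem 3.4 would identify its boundary with $B$ near $0$, a contradiction. Remark 1 isolates this component. □

Theorems 4.1(iii) and 5.1 answer the second question of the introduction for data with locally Lipschitz gradients.

**Corollary 5.2.** *There is a $C^\infty$ system in $\mathbb R^5$, satisfying CCP at all feasible points, whose feasible set is not homeomorphic to that of any system with locally Lipschitz gradients satisfying CPG at all feasible points.*

### 5.2 A semialgebraic example

The failure does not depend on wild sets such as the Whitehead continuum.

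**Example 5.1 (The cone over a Mazur manifold).** Mazur [14] constructed a compact smooth 4-manifold $X$ whose boundary is connected but not simply connected, and for which $X\times[-1,1]$, with rounded corners, is a 5-ball. For any integer $r\ge1$ we describe the open cone over $X$ by semialgebraic $C^{2r}$ constraints in $\mathbb R^6$ that satisfy CCP at all feasible points.

Attach an open collar to $X$ to obtain $\hat X$. Take a smooth proper function $q\ge0$ on $\hat X$, with $X=\{q\le1\}$ and no critical value in $[1/2,\infty)$. Take a smooth field $Y$ with $0\le Yq\le q$, and with $Yq=q$ where $q\ge1/2$. The set $\{q+b^2\le1\}\subset\hat X\times\mathbb R$ is a 5-ball. Off its interior, the complete field $Y+b\,\partial_b$ increases $q+b^2$ at rate at least $1/2$. Using its flow, identify $\hat X\times\mathbb R$ with $\mathbb R^5$ so that this ball becomes the unit ball and the field becomes $\sum_l y_l\partial_l$ outside it. The coordinate $b$ becomes a function $b(y)$ without critical points, positively homogeneous of degree one for $\|y\|\ge1$.

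The function $F(s,y)=|s|\,b(y/|s|)$ extends smoothly to $\mathbb R^6\setminus\{0\}$. It is even in $s$, positively homogeneous of degree one, and satisfies $\nabla_yF\ne0$. Zero is a regular value of $F$ on the unit sphere and on its equator $s=0$, and the zero set in the closed upper hemisphere is diffeomorphic to $X$.

Replace $F$ on the sphere by a $C^1$-close polynomial that is even in $s$, and extend homogeneously. All these properties persist, and $F$ is now semialgebraic. For large $\rho$, the zero set on the sphere is transversal to the boundary of the cap $\|y\|\le\rho s$ and meets the cap in a copy of $X$.

The function $H=F\,(F^2+s^2)^r$ is homogeneous of degree $2r+1$, so it is $C^{2r}$ on $\mathbb R^6$. For $s>0$ put

$$v=-\mu\,\frac{\nabla_yF}{\|\nabla_yF\|^2},\qquad\mu=\partial_sF+\frac{2rsF}{(2r+1)F^2+s^2}.$$

Differentiation gives $\partial_sH+\langle\nabla_yH,v\rangle=0$. Both $\mu$ and $1/\|\nabla_yF\|$ are bounded. Evenness gives $\partial_sF=O(s/\|(s,y)\|)$, so $\mu F=O(s)$. Euler's identity $\langle y,\nabla_yF\rangle=F-s\,\partial_sF$ then yields $\langle y,v\rangle=O(s)$. Enlarge $\rho$ so that $\|v\|\le\rho$ and $\langle y,v\rangle\le\rho^2s$.

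With $s(t)=(t^+)^{2r+1}$, consider

$$H(s(t),y)=0,\qquad\|y\|^2-\rho^2s(t)^2\le0,\qquad-t\le0,\qquad\pm y_l-2\rho s(t)\le0\quad(1\le l\le5).$$

By transversality, LICQ holds at the feasible points other than $0$. Put $\xi=(1,s'(t)v)$ for $t>0$ and $\xi=(1,0)$ for $t\le0$. The estimates above give $\xi(x)\in L_0(x)$ and $\xi(x)\to(1,0)$ as $x\to0$. Since $L(0)=\mathbb R_+(1,0)$, CCP holds at $0$.

Here $\Omega$ is homeomorphic to the open cone over $X$, and $B$ to the open cone over $\partial X$. Since $\partial X$ is not simply connected, $B$ is not a manifold at the vertex. So $\Omega$ is not a manifold with boundary.

### 5.3 Weaker hypotheses

**Example 5.2 (Pseudonormality does not suffice).** In $\mathbb R^2$ take $g_1=-y$ and $g_2=y-t^2$. LICQ holds at the feasible points other than the origin. At the origin the only vanishing combinations of the gradients have equal coefficients, and $g_1+g_2\le0$ everywhere. So pseudonormality holds on $\Omega$, and with it quasinormality and Abadie's condition (see [2] for the definitions).

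The set $\Omega$ is two-dimensional, but $H_1(\Omega,\Omega\setminus\{0\})\cong\mathbb Z$. By Corollary 3.6, no homeomorphic reformulation of it satisfies CCP everywhere.

**Example 5.3 (CCP at one point does not suffice).** Let $q\ge0$ be smooth on $\mathbb R^{n-1}$, with an arbitrary closed zero set $Y\ni0$. Consider $q(y)\le0$, $-t\le0$ and $\pm y_l-t^3\le0$. Then $L(0)=\mathbb R_+(1,0)\subset L_0(x)$ for all $x$, so CCP holds at the origin. The section of $\Omega$ at $t>0$ is $Y\cap[-t^3,t^3]^{n-1}$, which can be a Cantor set.

## 6 Concluding remarks

The hierarchy of constraint qualifications has a topological counterpart. In the table, each condition is assumed at all points of a connected feasible set of dimension $k$ in $\mathbb R^n$.

| Condition | Feasible set |
|---|---|
| LICQ | Manifold with corners |
| MFCQ or CRSC | Topological manifold with boundary [8, 1] |
| CPG, with locally Lipschitz gradients | Topological manifold with boundary |
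| CCP, with $k\le3$ or $k=n$ | Topological manifold with boundary |
| CCP, with $4\le k<n$ | Homology manifold with boundary, not always a topological one |
| Pseudonormality, quasinormality or Abadie | Not always a homology manifold with boundary |

Since every strict constraint qualification implies CCP, Theorem 3.4 and parts (i) and (ii) of Theorem 4.1 apply to all of them.

Two questions remain open. Our counterexamples are not real analytic, and we do not know whether polynomial or analytic constraints satisfying CCP on $\Omega$ always define a manifold with boundary. We also do not know whether Theorem 4.1(iii) holds when the gradients are merely continuous.
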